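# Polynomial rates in the estimation of the Weibull tail coefficient – a minimax study

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual semi-parametric estimators of the Weibull tail coefficient (WTC), including the reduced-bias ones, converge at logarithmic rates for models as simple as the Normal and the Gamma. We show that this can be avoided on an infinite-dimensional class containing the Normal, Gamma, Weibull, Logistic and Gumbel laws. Each tail $\overline F$ in the class agrees, up to a relative error of order $\overline F^{\,r}$, with a tail whose log-density has a convergent expansion in infinitely many unknown powers. When the exponents grow at least linearly, a fully data-driven estimator attains the rate $n^{-r/(2r+1)+o(1)}$, whose exponent is the one known for Pareto-type tails. We also determine the minimax risk, including the leading constant in the factor $n^{o(1)}$. Polynomial rates disappear when the $j$-th exponent is allowed to be of smaller order than $j\ln\ln j/\ln j$, and we find the exact exponent at this transition. For exponents of larger order, exceedance probabilities can be estimated with vanishing relative error down to $\exp(-n^{a})$ if $a<r/(2r+1)$, but not if $a>r/(2r+1)$.

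**Keywords:** Adaptive estimation, Bias reduction, Generalized jackknife, Minimax rate, Statistics of extremes, Weibull tail coefficient.

## 1 Introduction and scope of the article

Consider $n$ independent observations from a *cumulative distribution function* (CDF) $F$, with right tail $\overline F=1-F$, empirical tail $\overline F_n$ and *order statistics* (OS's) $X_{1:n}\le\dots\le X_{n:n}$. The tail is of Weibull type when $H=-\ln\overline F$ is regularly varying [1] with index $1/\theta>0$. Equivalently,

$$H^{\leftarrow}(t)=t^{\theta}L(t),\qquad L\ \text{slowly varying}.\tag{1}$$

The parameter $\theta$ is the *Weibull tail coefficient* (WTC), and it governs extrapolation beyond the sample. Rates of convergence are usually derived under the *second-order condition* (SOC)

$$\lim_{t\to\infty}\frac{\ln L(tx)-\ln L(t)}{B(t)}=\frac{x^\beta-1}{\beta},\qquad \beta\le 0,\tag{2}$$

where $|B|$ is regularly varying with index $\beta$.

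### 1.1 Semi-parametric WTC-estimators and their rates

Early WTC-estimators are due to Berred [2], Broniatowski [3] and Beirlant *et al.* [4]. Hill-type estimators were studied by Girard [5] and by Gardes and Girard [6]. When based on the $k$ upper OS's, they have a bias term $B(\ln(n/k))$, which for finite $\beta$ decays only logarithmically in $n$. Diebolt *et al.* [7] removed this term by least squares, and the rate they established is still logarithmic.

Henriques-Rodrigues *et al.* [8] replaced the Hill statistic by generalized means with a tuning parameter $p$. When $B(t)\propto1/t$, a suitable model-dependent $p$ can cancel the dominant bias. When $B(t)\propto\ln t/t$, as for the Gamma and Normal models, their expansions leave a bias of order at least $\ln\ln n/\ln n$ for every fixed $p$. Yet their simulations show much faster convergence. For a Gamma model, the *root mean square error* (RMSE) falls from 0.1115 at $n=100$ to 0.0279 at $n=2000$, roughly as $n^{-0.46}$. This is obtained by tuning with knowledge of $\theta$, and the adaptive choice of $k$ is left open there.

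This raises the question addressed here. Can one data-driven estimator have polynomial accuracy for all the models simulated in [8], uniformly over a large nonparametric class around them?

Some structure beyond (2) is needed. Mercadier and Soulier [9] treated $L$ as a nuisance parameter in a second-order class. They showed that the slow rates are then minimax, and gave a rate-optimal choice of $k$; see also Beirlant *et al.* [10] and Asimit *et al.* [11]. The situation is quite different for heavy tails. If $\overline F$ is Pareto up to a relative error of order $\overline F^{\,r}$, the optimal rate for the tail index is $n^{-\nu}$ (Hall and Welsh [12]), where

$$\nu:=\frac{r}{2r+1}.$$

We obtain this exponent for the WTC by cancelling a growing number of bias terms, whose orders are all unknown. We know of no published polynomial rate that holds uniformly over an infinite-dimensional class containing the Normal and Gamma laws.

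### 1.2 The models under study

Fix $0<\theta_1<\theta_2$, $x_0\ge1$, $K\ge3$, $r>0$ and a function $\omega:[1,\infty)\to(0,\infty)$ such that

$$\omega\ \text{is non-decreasing},\qquad \omega(t)/\ln(et)\ \text{is non-increasing and tends to }0.\tag{3}$$

The main case is that of a constant $\omega$. Let $\mathcal G$ be the set of functions $g$ on $[x_0,\infty)$ with

$$xg'(x)=x^{1/\theta}\Big(a_0+\sum_{j\ge1}a_jx^{-\lambda_j}\Big),\qquad \lambda_j\ge\frac j{\omega(j)},\qquad \sum_{j\ge1}|a_j|x_0^{-\lambda_j}\le K.\tag{4}$$

Here $\theta\in[\theta_1,\theta_2]$, and we require $a_0$ and $\overline F_g(x_0)$ to lie in $[1/K,K]$, where $\overline F_g(x):=\int_x^\infty e^{-g(t)}dt$. Our class $\mathcal W$ consists of all CDF's $F$ such that, for some $g\in\mathcal G$,

$$|\overline F(x)-\overline F_g(x)|\le K\,\overline F_g(x)^{1+r},\qquad x\ge x_0.\tag{5}$$

Such an $F$ has $H(x)\sim\theta a_0x^{1/\theta}$, so its WTC is $\theta$. The coefficients $a_j$ and the exponents $\lambda_j$ are unknown, and the exponents need not be separated from one another. The CDF $F$ need not be continuous, and it is arbitrary below $x_0$.

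**Remark 1.** Suppose that $F$ has density $e^{-g}$ for large $x$, where

$$xg'(x)=x^{1/\theta}\Psi_1(x^{-b})+\Psi_2(x^{-b}),$$

with $b>0$, $\Psi_1,\Psi_2$ analytic at $0$ and $\Psi_1(0)>0$. The ordered exponents satisfy $\lambda_j\ge j\min(b,1/\theta)/2$. Hence, for **every** $r$, $F$ belongs to a class $\mathcal W$ with constant $\omega$.

- With $b=1$, this covers the Exponential, Weibull, Gamma, generalized Gamma, Normal, Half-Normal, inverse Gaussian and hyperbolic laws, with arbitrary location and scale.
- With $b=-\beta/\theta$, it covers every model (1) with $L(t)=\Psi(t^\beta)$, $\beta<0$, $\Psi$ analytic at $0$ and $\Psi(0)>0$. Indeed, by the inverse function theorem, $x^{-1/\theta}H(x)$ is then an analytic function of $x^{-b}$. Thus every $\beta<0$ in (2) occurs.

The Logistic, Half-Logistic and Gumbel laws satisfy (5) with a linear $g$ and $r=1$.

### 1.3 The WTC-estimators under study

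Throughout, we write

$$\tau=1/\theta,\qquad \ell=\ln n,\qquad \ell_2=\ln\ln n,\qquad \ell_3=\ln\ln\ln n.$$

We work on the scale $y=\ln x\ge y_0:=\ln x_0$. For $g\in\mathcal G$, put

$$G(y)=g(e^y),\qquad \varphi(y)=e^{y-G(y)},\qquad \Phi(y)=\int_y^\infty\varphi=\overline F_g(e^y),$$

$$S(y)=G'(y)=e^{\tau y}\Big(a_0+\sum_{j\ge1}a_je^{-\lambda_jy}\Big).$$

With $q=\lceil\ell/\ell_2\rceil$, we estimate $\varphi$ and $G$ by

$$\widehat\varphi(y)=\ell^3\sum_{j=1}^q\frac{(-1)^{j-1}}{j}\binom qj\Big\{\overline F_n(e^y)-\overline F_n\big(e^{y+j/\ell^3}\big)\Big\},\qquad \widehat G(y)=y-\ln\widehat\varphi(y),\tag{6}$$

setting $\widehat G(y)=0$ if $\widehat\varphi(y)\le0$.

The symbol $E$ denotes the shift: $Eu_i=u_{i+1}$ for sequences, and $Eu(y)=u(y+h)$ for functions, where $h$ is the step in use. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

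**The jackknife estimator.** Put $m=\lceil\ell\ell_3/\ell_2\rceil$, $M=\ell_2^{\,m}$ and $h=1/\ell$.

1. With $k_i=\lceil n^{i/3}\rceil$, compute the pilot $\widehat\tau_0=\ln2/\ln(X_{n-k_1:n}/X_{n-k_2:n})$, taken to be $1$ if undefined. Put $t_-=\widehat\tau_0-1/\ell_2$, $\zeta=e^{t_-h}$ and $\mathcal T=\{t_-+i/n:\ i=0,1,\dots,\lfloor2n/\ell_2\rfloor\}$.

2. Let $\mathcal Q$ be the set of polynomials $Q(z)=\sum_{j=0}^m\gamma_j(z-\zeta)^j$ with $\gamma_0=1$, $\gamma_j\ge0$ and $\sum_j3^j\gamma_j\le M$.

3. Let $\mathcal K$ be the set of powers of two in $[\ell^2,n-1]$. For $k\in\mathcal K$, put $Y=\ln X_{n-k:n}$ and $\widehat D_i=\widehat G(Y+(i+1)h)-\widehat G(Y+ih)$. Let $\widehat\tau(k)$ be the smallest minimizer over $t\in\mathcal T$ of
$$\min_{Q\in\mathcal Q}\ \max_{0\le i\le m}\big|(E-e^{th})\,Q(E)\widehat D_i\big|.\tag{7}$$
If $X_{n-k:n}\le0$, put $\widehat\tau(k)=\widehat\tau_0$.

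4. Let $\widehat k$ be the largest $k\in\mathcal K$ such that $|\widehat\tau(k)-\widehat\tau(k')|\le2M^3/\sqrt{k'}$ for all $k'\in\mathcal K$ with $k'\le k$. Define $\widehat\theta^{\rm J}=1/\widehat\tau(\widehat k)$.

For each $t$, (7) is a linear programme. The estimator uses none of the constants that define $\mathcal W$.

**The minimum distance estimator.** Put

$$A=\frac{\theta_1\ell_2}{\omega(\ell)},\qquad w=\frac1{A+\ell_3},\qquad k=\lfloor n^{2\nu}\rfloor,\qquad Y=\ln X_{n-k:n}.\tag{8}$$

Choose $g^*\in\mathcal G$ that minimizes $\sup_{[Y,Y+w]}|\widehat G-G^*|$ to within $1/n$, and let $\widehat\theta^{\rm MD}$ be its WTC. The choice is made measurable by restricting it to a countable subset of $\mathcal G$ that is dense for locally uniform convergence. It is arbitrary if $X_{n-k:n}<x_0$.

Several ingredients are borrowed. The filter $Q(E)$ is a generalized jackknife, in the sense of Gomes *et al.* [13], with data-driven weights. Annihilating exponentials by difference operators goes back to Prony [14] and underlies Turán's method [15]. The device of learning a filter by convex optimization, and then commuting it with an ideal filter, is taken from Juditsky and Nemirovski [16]. Step 4 is Lepski's rule [17]. High-order differences as least favourable alternatives appear in super-resolution (Donoho [18]).

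Related deterministic problems are studied by Demanet and Townsend [19], for extrapolation with known powers, and by Katz *et al.* [20], for the first-order conditioning of the leading exponents of an exponential sum.

Section 2 shows that $\widehat\theta^{\rm J}$ attains the rate $n^{-\nu+o(1)}$. Section 3 determines the minimax RMSE for every $\omega$ satisfying (3), and shows that $\widehat\theta^{\rm MD}$ attains it. Section 4 finds how far beyond the sample exceedance probabilities can be estimated, and Section 5 concludes.

## 2 Asymptotic behaviour of the adaptive WTC-estimator

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\theta_1,\theta_2,x_0,K,r,\omega$, and on $\varepsilon$ when it is present. All asymptotic relations are uniform over $\mathcal W$, and $n$ is assumed large.

### 2.1 Preliminary results

By (3), $t/\omega(t)$ is non-decreasing. So, for any integer $m\ge1$, any $\bar\omega\ge\omega(m)$ and $y\ge y_0$,

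$$\lambda_j\ge\frac{\min(j,m)}{\bar\omega},\qquad \sum_{j>m}|a_j|e^{-\lambda_jy}\le Ke^{-(y-y_0)m/\bar\omega}.\tag{9}$$

The function $S$ is analytic on $\operatorname{Re}y>y_0$, where $|S(y)|\le2Ke^{\tau\operatorname{Re}y}$. For real $y$, $S(y)=a_0e^{\tau y}(1+O(e^{-cy}))$.

Consequently $-(\ln\varphi)'(y)=S(y)-1\asymp e^{\tau y}$ for $y\ge C$, and the bounds on $\overline F_g(x_0)$ give $|G(y_0)|\le C$. Integrating, we get for $y\ge y_0$

$$\Phi(y)\asymp e^{-\tau y}\varphi(y),\qquad -\ln\Phi(y)=\theta a_0e^{\tau y}\big(1+O(e^{-cy})\big).\tag{10}$$

Moreover, if $e^{\tau Y}\asymp\ell$, then

$$\varphi(y+s)\le e^{-c\ell s}\varphi(y),\qquad y\ge Y,\ s\ge0.\tag{11}$$

Write $X_i=F^\leftarrow(1-\xi_i)$ with uniform $\xi_i$. Apply Bernstein's inequality to the empirical CDF of the $\xi_i$ at the points $j/n$, and use monotonicity in between. This gives an event $\Omega_n$, with $\mathbb P(\Omega_n)\ge1-2n^{-2}$, on which $|\overline F_n-\overline F|\le C\big((\overline F\ell/n)^{1/2}+\ell/n\big)$ everywhere. By (5), on $\Omega_n$,

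$$|\overline F_n(e^y)-\Phi(y)|\le C\Big(\sqrt{\Phi(y)\ell/n}+\ell/n+\Phi(y)^{1+r}\Big),\qquad y\ge y_0.\tag{12}$$

**Lemma 1.** *Let $F\in\mathcal W$ and $Y=\ln X_{n-k:n}$. The following hold on $\Omega_n$.*

*(a) If $\ell^2\le k\le n^{\max(2\nu,3/4)}$, then $k/(2n)\le\Phi(Y)\le2k/n$ and $e^{\tau Y}\asymp\ell$.*

*(b) Let $\ell^2\le k\le n^{2\nu}$, $0<w\le1$ and $\eta=e^{C_1(\ell w+\ell/\ell_2)}/\sqrt k$, for a suitable constant $C_1$. If $\eta\le1$, then $|\widehat G-G|\le\eta$ on $[Y,Y+w]$.*

*Proof.* (a) At the two points where $\Phi$ equals $2k/n$ and $k/(2n)$, (12) gives $\overline F_n(e^y)=\Phi(y)(1+o(1))$. Hence $Y$ lies between them. The second claim follows from (10).

(b) Fix $y\in[Y,Y+w]$, and first replace $\overline F_n(e^{\,\cdot})$ by $\Phi$ in (6). The result is minus the derivative at $y$ of the polynomial interpolating $\Phi$ at $y+j/\ell^3$, $0\le j\le q$. It therefore differs from $\varphi(y)$ by at most $\ell^{-3q}\sup_{[y,y+1/\ell]}|\varphi^{(q)}|$.

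For complex $t$ with $|t-y|\le2/\ell$ we have $|S(t)|\le C\ell$, so $|\varphi(t)|\le C\varphi(y)$. By Cauchy's inequality, the difference is at most

$$C\ell^{-3q}\,q!\,\ell^q\varphi(y)\le C\ell^{-q}\varphi(y)\le C\varphi(y)/n.$$

The condition $k\le n^{2\nu}$ means that $(k/n)^r\le k^{-1/2}$. By (12) and (a), the replacement therefore changes (6) by at most $C2^q\ell^3\sqrt{k\ell}/n$. Finally, by (10),

$$\varphi(y)\ge e^{-C\ell w}\varphi(Y)\ge c\,e^{-C\ell w}k/n.$$

Thus $|\widehat\varphi(y)/\varphi(y)-1|\le\eta/2$ if $C_1$ is large enough. Taking logarithms completes the proof. ∎

### 2.2 Rate of convergence

**Theorem 1.** *The estimator $\widehat\theta^{\rm J}$ is consistent for every $F$ satisfying (1). If $\omega$ is constant then, whatever the values of $\omega,r,K,x_0,\theta_1,\theta_2$, for all large $n$,*

$$\sup_{F\in\mathcal W}\mathbb P\Big(|\widehat\theta^{\rm J}-\theta|>n^{-\nu+4\ell_3^2/\ell_2}\Big)\le2n^{-2}.$$

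*Proof.* The two OS's in the pilot are distributed as the images under $H^\leftarrow$ of two exponential OS's. These tend to infinity, and their ratio tends to $2$ in probability. Under (1), the uniform convergence theorem [1] gives $\widehat\tau_0\to\tau$ in probability. Since $|\widehat\tau(k)-\widehat\tau_0|\le1/\ell_2$ for every $k$, consistency follows.

Now let $F\in\mathcal W$ and work on $\Omega_n$. Lemma 1(a) and (10) give $\widehat\tau_0=\tau+O(\ell^{-c})$. Hence $0<t_-\le\tau\le t_-+2/\ell_2$, and some $t^\circ\in\mathcal T$ is within $1/n$ of $\tau$. We claim that

$$|\widehat\tau(k)-\tau|\le M^3/\sqrt k\qquad\text{for all }k\in\mathcal K,\ k\le n^{2\nu}.\tag{13}$$

Take $w=(2m+2)h$ in Lemma 1(b), so that $1/n\le\eta\le e^{Cm}/\sqrt k$. If $\eta>1$, then (13) is trivial. Assume $\eta\le1$.

Let $D_i$ be the integral over $[Y+ih,Y+(i+1)h]$ of the terms of $S$ with index $j\le m$. Then

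$$D_i=\sum_{j=0}^m\alpha_jz_j^i,\qquad z_0=e^{\tau h},\qquad z_j=e^{(\tau-\lambda_j)h},\qquad \alpha_0=a_0\int_Y^{Y+h}e^{\tau y}dy\asymp1.$$

By (9), the omitted terms contribute at most $Ce^{-cm\ell_2}\le1/n$. Therefore

$$|\widehat D_i-D_i|\le3\eta,\qquad 0\le i\le2m+1.\tag{14}$$

Since $1\le\zeta\le z_0\le2$, every $Q\in\mathcal Q$ satisfies $\|Q\|\le M$ and $1\le Q(z_0)\le M$.

Consider the ideal filter

$$Q^\circ(z)=\prod_{j=1}^m\frac{z-z_j}{\zeta-z_j}=\prod_{j=1}^m\Big(1+\frac{z-\zeta}{\zeta-z_j}\Big).$$

We have $\lambda_j-(\tau-t_-)\ge j/(2\omega)$ and $mh\to0$, so

$$\zeta-z_j\ge1-e^{-jh/(2\omega)}\ge jh/(4\omega).$$

The coefficients of $Q^\circ$ in powers of $z-\zeta$ are thus non-negative, and

$$\sum_j3^j\gamma_j=\prod_{j=1}^m\Big(1+\frac3{\zeta-z_j}\Big)\le\frac{(C\ell)^m}{m!}\le\Big(\frac{C\ell_2}{\ell_3}\Big)^m\le M.$$

Hence $Q^\circ\in\mathcal Q$.

Because $Q^\circ(E)D_i=\alpha_0Q^\circ(z_0)z_0^i$, (14) shows that the criterion (7) is at most $CM\eta$ at $t^\circ$. Let $\widehat Q$ attain the minimum in (7) at $t=\widehat\tau(k)$, and put $\widehat z=e^{\widehat\tau(k)h}$. Using (14) again,

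$$|(E-\widehat z)\widehat Q(E)D_i|\le CM\eta,\qquad 0\le i\le m.$$

Apply $Q^\circ(E)$ to this sequence at $i=0$. The operators commute, and $Q^\circ$ annihilates every term but the first. Hence

$$\alpha_0\,|z_0-\widehat z|\,\widehat Q(z_0)\,Q^\circ(z_0)\le CM^2\eta.$$

The left side is at least $ch|\widehat\tau(k)-\tau|$. Since $C\ell e^{Cm}\le M$, (13) follows.

Let $k^\circ$ be the largest element of $\mathcal K$ not exceeding $n^{2\nu}$. By (13), it satisfies the condition in Step 4, so $\widehat k\ge k^\circ$. Therefore

$$|\widehat\tau(\widehat k)-\tau|\le|\widehat\tau(\widehat k)-\widehat\tau(k^\circ)|+|\widehat\tau(k^\circ)-\tau|\le3M^3/\sqrt{k^\circ}\le5M^3n^{-\nu}.$$

As $\ln M\sim\ell\ell_3^2/\ell_2$, the theorem follows on taking reciprocals. ∎

Remark 1 and the Borel–Cantelli lemma give the next result, which covers the six models simulated in [8].

**Corollary 1.** *Let $\varepsilon>0$. For the Exponential, Weibull, Gamma, Normal and Half-Normal models, $\widehat\theta^{\rm J}-\theta=O(n^{-1/2+\varepsilon})$ almost surely. For the Logistic, Half-Logistic and Gumbel models, $\widehat\theta^{\rm J}-\theta=O(n^{-1/3+\varepsilon})$ almost surely.*

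## 3 Minimax RMSE in the estimation of the WTC

From now on, $\omega$ is any function satisfying (3), and $m$ and $h$ are specified anew in each argument.

### 3.1 A stability inequality

**Lemma 2.** *Let $g,\widetilde g\in\mathcal G$, $m\ge1$, $\bar\omega\ge\omega(m)$, $0<w\le\min(1,\omega(1))$, $Y\ge y_0+2\bar\omega$ and $h=w/(2m+2)$. If $|G-\widetilde G|\le\eta$ on $[Y,Y+w]$, then*

$$|\tau-\widetilde\tau|\le C^mh^{-2}\big\{(\bar\omega/w)^{2m}\eta+e^{-mY/\bar\omega}\big\}.$$

*Proof.* Assume $\tau\ge\widetilde\tau$ and put $\lambda_j'=\tau-\widetilde\tau+\widetilde\lambda_j$. Then

$$S(y)-\widetilde S(y)=a_0e^{\tau y}-\widetilde a_0e^{\widetilde\tau y}+\sum_{j\ge1}\big(a_je^{(\tau-\lambda_j)y}-\widetilde a_je^{(\tau-\lambda'_j)y}\big),$$

and (9) also holds for $(\widetilde a_j,\lambda'_j)$. With $\mu$ running through $\lambda_1,\dots,\lambda_m,\lambda'_1,\dots,\lambda'_m$, define

$$P(z)=\prod_\mu\frac{z-e^{(\tau-\mu)h}}{e^{\tau h}-e^{(\tau-\mu)h}},\qquad\text{so that }P(e^{\tau h})=1.$$

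Each of the two factors with index $j$ has norm at most $2/(1-e^{-jh/\bar\omega})\le4\bar\omega/(jh)$. Since $m!\ge(m/e)^m$ and $mh\ge w/4$,

$$\|P\|\le(16e\bar\omega/w)^{2m}.\tag{15}$$

The remaining terms of the series are amplified much less. For $a,b>0$ we have $|e^{-a}-e^{-b}|\le(1-e^{-b})\max(1,a/b)$. So, for $\lambda\ge m/\bar\omega$,

$$|P(e^{(\tau-\lambda)h})|\le\big((\lambda\bar\omega)^m/m!\big)^2\le e^{2\lambda\bar\omega}.$$

Use this together with (9) at the point $y-2\bar\omega$. For $y\ge Y$, we obtain

$$(E-e^{\widetilde\tau h})P(E)(S-\widetilde S)(y)\ge e^{\tau y}\big\{a_0(e^{\tau h}-e^{\widetilde\tau h})-C^me^{-mY/\bar\omega}\big\}.$$

Integrate over $[Y,Y+h]$. The left side becomes $(E-1)(E-e^{\widetilde\tau h})P(E)(G-\widetilde G)(Y)$. This involves only points of $[Y,Y+w]$, so it is at most $C\|P\|\eta$.

The result follows from (15), since $\int_Y^{Y+h}e^{\tau y}dy\ge h$ and $a_0(e^{\tau h}-e^{\widetilde\tau h})\ge h(\tau-\widetilde\tau)/K$. ∎

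### 3.2 The minimax rate

Let $R_n=\inf_{\widehat\theta}\sup_{F\in\mathcal W}\{\mathbb E(\widehat\theta-\theta)^2\}^{1/2}$, where the infimum is over all estimators.

**Theorem 2.** *For every $\omega$ satisfying (3),*

$$\ln\frac1{R_n}=\frac{\nu\ln n}{1+(2+o(1))\,\dfrac{\omega(\ln n)\,\ln\ln\ln n}{\theta_1\ln\ln n}}.\tag{16}$$

*The same formula holds with $R_n$ replaced by the maximal RMSE of $\widehat\theta^{\rm MD}$ over $\mathcal W$.*

*Proof.* With $A$ as in (8), we have $A\to\infty$ and $A\le C\ell_2$. Put

$$\Lambda_s=\frac{\nu\ell A}{A+2s\ell_3},\qquad s>0.$$

For fixed $s<s'$, $\Lambda_s-\Lambda_{s'}\to\infty$. It thus suffices to prove, for each $\varepsilon\in(0,1)$, that the RMSE of $\widehat\theta^{\rm MD}$ is at most $Ce^{-\Lambda_{1+\varepsilon}}$ and that $R_n\ge ce^{-\Lambda_{1-\varepsilon}}$.

Set $\Lambda=\Lambda_{1\pm\varepsilon}$ and $m=\lceil(1\pm\varepsilon/2)\Lambda/A\rceil$, with the sign $+$ for the upper bound and $-$ for the lower bound. Then $m\asymp\ell/(A+\ell_3)$. In particular, $m\ge c\ell/\ell_2$, $m=o(\Lambda)$ and $c\ell/\ell_3\le\Lambda\le\nu\ell$.

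Since $\omega(\ell)\ell/m\asymp\ell_2+\omega(\ell)\ell_3$ and $\nu\ell-\Lambda=2(1\pm\varepsilon)\ell_3\Lambda/A$, we have

$$\ln\frac{\omega(\ell)\ell}{m}\sim\ell_3,\qquad mA\sim\Big(1\pm\frac\varepsilon2\Big)\Lambda,\qquad 2m\ell_3\sim\frac{1\pm\varepsilon/2}{1\pm\varepsilon}\,(\nu\ell-\Lambda).\tag{17}$$

**Upper bound.** In (8), $w\asymp m/\ell$. On $\Omega_n$, Lemma 1 gives $Y\ge\theta_1\ell_2-C$. Since the true $g$ is a candidate in the minimization, the lemma also gives

$$\sup_{[Y,Y+w]}|G-G^*|\le e^{Cm}n^{-\nu}.\tag{18}$$

Lemma 2 with $\bar\omega=\omega(\ell)$, followed by (17), yields

$$|\tau^*-\tau|\le e^{-\nu\ell+2m\ell_3(1+o(1))}+e^{-mA(1+o(1))}\le2e^{-\Lambda}.\tag{19}$$

The complement of $\Omega_n$ adds $O(1/n)$ to the RMSE, because both WTC's lie in $[\theta_1,\theta_2]$.

**Lower bound.** We construct two indistinguishable members of $\mathcal W$ whose values of $1/\theta$ differ by $\delta:=e^{-\Lambda}$.

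*Step 1: two interlaced expansions.* Let $\tau=1/\theta_1$, and now define a deterministic $Y$ by

$$\theta_1e^{\tau Y}=T:=\ell/(2r+1).$$

Note that $rT=\nu\ell$. Put

$$N=2m,\qquad j_0=\lceil m/\ell_2\rceil,\qquad d=\frac1{2\omega(j_0)},\qquad b_i=(2j_0+1+i)\,d\quad(1\le i\le N).$$

Since $j_0\le\ell$ and $\ln j_0\sim\ell_2$, (3) gives $\omega(j_0)\sim\omega(\ell)$. Hence $d\le C$, $1/d=o(\ell_2)$ and

$$b_NY\sim mA\sim(1-\varepsilon/2)\Lambda.\tag{20}$$

Also,

$$\Pi:=\prod_{i=1}^Nb_i=d^NN!\binom{N+2j_0+1}{N}\le(4d)^NN!.$$

Let $\chi(s)$ be $\delta\Pi$ times the divided difference of $p\mapsto e^{ps}$ at the nodes $0,-\delta,-b_1,\dots,-b_N$. Explicitly,

$$\chi(s)=1-\alpha_*e^{-\delta s}+\sum_{i=1}^N\alpha_ie^{-b_is},$$

where

$$\alpha_*=\prod_{i=1}^N\frac{b_i}{b_i-\delta},\qquad |\alpha_i|=\frac{\delta\Pi}{b_i(b_i-\delta)\,d^{N-1}(i-1)!\,(N-i)!}\le\frac{\delta\,4^NN}{d}\binom{N-1}{i-1}.$$

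These formulas, and the mean value theorem for divided differences, give

$$|\alpha_*-1|+\sum_i|\alpha_i|\le\delta e^{Cm},\qquad |\chi(s)|\le\delta\,(4d|s|)^N|s|\,e^{b_N\max(-s,0)}.\tag{21}$$

Define

$$S(y)=e^{\tau y}\Big(1+\sum_{i\ \rm odd}\alpha_ie^{-b_i(y-Y)}\Big),\qquad \widetilde S(y)=S(y)-e^{\tau y}\chi(y-Y).$$

Both are expansions of the form (4), with $m$ correction terms. The second has $\widetilde\tau=\tau-\delta$ and $\widetilde a_0=\alpha_*e^{\delta Y}\to1$. The exponents are

$$\lambda_j=b_{2j-1}=\frac{j_0+j}{\omega(j_0)},\qquad \widetilde\lambda_j=b_{2j}-\delta\ge\lambda_j.$$

We have $\lambda_j\ge j/\omega(j)$. For $j\ge j_0$ this holds because $\omega$ is non-decreasing, and for $j<j_0$ because $t/\omega(t)$ is. By (20) and (21), the correction coefficients satisfy

$$\sum_i|\alpha_i|e^{b_iY}\le e^{-\varepsilon\Lambda/3}.\tag{22}$$

Let $G$ be the primitive of $S$ with $\Phi(y_0)=1/2$, so that $g\in\mathcal G$. Put

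$$v(y)=\int_Y^ye^{\tau t}\chi(t-Y)\,dt,\qquad \widetilde G=G-v,\qquad \widetilde\varphi=\varphi e^{v},\qquad\widetilde\Phi(y)=\int_y^\infty\widetilde\varphi.$$

*Step 2: the size of $v$.* We show that

$$|v(Y+s)|\le e^{-m}n^{-\nu}e^{2\ell s/\ell_3},\qquad s\ge0,\tag{23}$$

$$|v(Y-s)|\le e^{-m}\exp(-\nu\ell e^{-\tau s}),\qquad 0\le s\le Y.\tag{24}$$

Use $s^N\le(N/a)^Ne^{as}$ with $a=\ell/\ell_3$. By the first and third relations in (17),

$$\delta(4ds)^N\le e^{-\Lambda-2m\ell_3(1+o(1))}e^{\ell s/\ell_3}\le n^{-\nu}e^{-cm\ell_3}e^{\ell s/\ell_3},\qquad s\ge0.\tag{25}$$

By (21), $|v(Y+s)|\le C\ell s^2e^{\tau s}\delta(4ds)^N$. This proves (23).

For (24), first let $s\le s_0:=\sqrt{\ell_3}$. Since $b_Ns_0=o(m\ell_3)$, (21) and (25) give

$$|v(Y-s)|\le e^{-m}e^{-\nu\ell+\ell s/\ell_3}.$$

By concavity, $\nu(1-e^{-\tau s})\ge\nu s/(2s_0)\ge s/\ell_3$. So (24) holds in this range.

For $s_0\le s\le Y$, the coefficient bound in (21) gives

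$$|v(Y-s)|\le\exp(-\Lambda+Cm+b_Ns).$$

The function $s\mapsto b_Ns+\nu\ell e^{-\tau s}$ is convex. At $s_0$ it is $o(\Lambda)$, by (20), $s_0=o(Y)$ and $\Lambda\ge c\ell/\ell_3$. At $Y$ it equals $(1-\varepsilon/2+o(1))\Lambda$. It is therefore at most $(1-\varepsilon/3)\Lambda$ on $[s_0,Y]$. As $m=o(\Lambda)$, (24) follows.

*Step 3: two members of $\mathcal W$.* Put $\Delta=e^{-m}n^{-\nu}$. Both $\varphi$ and $\widetilde\varphi$ satisfy (11), which does not depend on the normalization, and they agree at $Y$. From (23) and $|e^a-e^b|\le|a-b|\max(e^a,e^b)$,

$$\int_Y^\infty|\varphi-\widetilde\varphi|\le\Delta\,\varphi(Y),\qquad \int_Y^\infty\big(\sqrt\varphi-\sqrt{\widetilde\varphi}\big)^2\le\Delta^2\varphi(Y).\tag{26}$$

By (24) and (26), $\widetilde\Phi(y_0)\to1/2$. Hence $\widetilde g\in\mathcal G$.

By (22), $G(y)=\theta_1e^{\tau y}+O(1)$ on $[y_0,Y]$, and by (24) the same holds for $\widetilde G$. So, by (10),

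$$\varphi(Y)\le\ell^Ce^{-T},\qquad \widetilde\Phi(Y-s)\ge\ell^{-C}\exp(-Te^{-\tau s}),\quad 0\le s\le Y-y_0.\tag{27}$$

Let $F$ be the law under which $\ln X$ has density $\varphi$ on $(y_0,\infty)$. Let $\widetilde F$ be the law under which it has density $\varphi$ on $(y_0,Y]$ and $\widetilde\varphi$ on $(Y,\infty)$. In both cases, the remaining mass is placed at $y_0$.

Clearly $F\in\mathcal W$, and the tail of $\widetilde F$ equals $\overline F_{\widetilde g}$ beyond $e^Y$. Since $rT=\nu\ell$, (24) and (27) give $|v|\le\widetilde\Phi^{\,r}$ on $[y_0,Y]$. For $y$ in this interval,

$$\big|1-\widetilde F(e^y)-\widetilde\Phi(y)\big|=\Big|\int_y^Y\widetilde\varphi\,(e^{-v}-1)\Big|\le2\widetilde\Phi(y)^{1+r}.$$

Hence $\widetilde F\in\mathcal W$.

*Step 4: indistinguishability.* The two atoms have masses near $1/2$, which differ by at most $\Delta\varphi(Y)$. By (26) and (27), the squared Hellinger distance between $F$ and $\widetilde F$ is at most

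$$C\Delta^2\varphi(Y)\le\ell^Ce^{-2m}n^{-2\nu-1/(2r+1)}=o(1/n).$$

So the total variation distance between the laws of the two samples tends to $0$. The two WTC's differ by at least $\theta_1^2\delta$. The two-point argument [21, Chapter 2] gives $R_n\ge c\delta$. ∎

**Corollary 2.** *(a) If $\omega$ is constant, then*

$$R_n=n^{-\nu}\exp\Big\{\Big(\frac{2\nu\omega}{\theta_1}+o(1)\Big)\frac{\ln n\,\ln\ln\ln n}{\ln\ln n}\Big\}.$$

*In particular, the exponent $\nu$ attained adaptively in Theorem 1 is optimal.*

*(b) If $\omega(t)\ln\ln t/\ln t\to\varkappa\in[0,\infty]$, then*

$$\lim_{n\to\infty}\frac{\ln(1/R_n)}{\ln n}=\frac{r}{2r+1}\cdot\frac{\theta_1}{\theta_1+2\varkappa}.$$

*Proof.* Both formulas follow from (16). The two-point argument also bounds the error from below in probability, which gives the statement about Theorem 1. ∎

**Remark 2.** Part (b) locates the limit of bias reduction. If the lower bound on $\lambda_j$ is of larger order than $j\ln\ln j/\ln j$, the infinitely many unknown bias terms cost nothing in the exponent. At that order, they cost an explicit fraction of it. Below that order, no estimator has a polynomial rate, although every expansion in the class converges.

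## 4 Exceedance probabilities beyond the sample

Under general conditions that include Weibull-type tails, de Valk [22] treats probabilities of order $n^{-a}$, and obtains a vanishing relative error under an additional rate assumption. On $\mathcal W$, the range extends to stretched-exponentially small probabilities.

**Theorem 3.** *Suppose that $\omega(t)=o(\ln t/\ln\ln t)$, and let $0<\varepsilon<\nu$.*

*(a) Let $k$ and $g^*$ be as in the minimum distance estimator. For every $F\in\mathcal W$, with probability at least $1-2n^{-2}$,*

$$\sup\Big\{\Big|\frac{\overline F_{g^*}(x)}{\overline F(x)}-1\Big|:\ x\ge X_{n-k:n},\ \overline F(x)\ge\exp(-n^{\nu-\varepsilon})\Big\}\le n^{-c}.$$

*(b) For each large $n$, there are a level $x_n$ and two laws in $\mathcal W$ whose exceedance probabilities at $x_n$ are both at least $\exp(-n^{\nu+\varepsilon})$, with the following property. Under one of the two laws, any given estimator of that probability is wrong by a factor larger than $2$, with probability at least $1/2-o(1)$.*

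*Proof.* (a) Work on $\Omega_n$, with the notation (8), and put $u=G-G^*$. Now $A/\ell_3\to\infty$. By (18) and (19), both $\sup_{[Y,Y+w]}|u|$ and $|\tau^*-\tau|$ are at most $n^{-\nu+o(1)}$. Put

$$m=\lceil\ell/A\rceil,\qquad \bar\omega=\omega(\ell),\qquad h=w/(2m+3),\qquad \tau'=\max(\tau,\tau^*).$$

Let $u_m(y)$ be $u(y)$ plus the integral over $[y,\infty)$ of the terms of $S-S^*$ with index $j>m$. By (9),

$$|u-u_m|\le e^{-mA+Cm}\le n^{-1+o(1)}\qquad\text{on }[Y,\infty).$$

The derivative of $u_m$ is a sum of $2m+2$ exponentials. Hence $u_m$ is annihilated by $\prod_{j=0}^{2m+2}(E-z_j)$, where $z_0=e^{\tau'h}$, $z_1=e^{\min(\tau,\tau^*)h}$, $z_2=1$, and the other nodes are $e^{(\tau-\lambda_j)h}$ and $e^{(\tau^*-\lambda_j^*)h}$, $1\le j\le m$.

Newton's interpolation formula for $z^i$ at these nodes gives

$$u_m(y+ih)=\sum_{j=0}^{2m+2}\sigma_{i-j}(z_0,\dots,z_j)\prod_{l<j}(E-z_l)\,u_m(y).$$

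Here $\sigma_p$ is the complete homogeneous symmetric polynomial of degree $p$, and $\sigma_p=0$ for $p<0$.

In each monomial of $\sigma_{i-j}$, the exponent of $z_0$ is determined by the others. The exponents of $z_1$ and $z_2$ take at most $i+1$ values each. Summing geometric series in the remaining ones, and arguing as for (15),

$$\sigma_{i-j}(z_0,\dots,z_j)\le z_0^i(i+1)^2\prod_{l=3}^{2m+2}(1-z_l/z_0)^{-1}\le z_0^i(i+1)^2(C\bar\omega/w)^{2m}.$$

Both $(C\bar\omega/w)^{2m}=e^{O(m\ell_3)}$ and $\|\prod_{l<j}(z-z_l)\|\le3^{2m+2}$ are $n^{o(1)}$. For $y\in[Y,Y+h)$, the right side of Newton's formula involves only points of $[Y,Y+w]$. We conclude that

$$|u(y)|\le n^{-\nu+o(1)}y^2e^{\tau'y}\qquad\text{for all }y\ge Y.\tag{28}$$

Let $y\ge Y$ satisfy $\overline F(e^y)\ge\exp(-n^{\nu-\varepsilon})$. By (5) and (10), $e^{\tau y}\le Cn^{\nu-\varepsilon}$. In particular $y\le C\ell$ and $(\tau'-\tau)y\to0$. So (28) gives $|u|\le n^{-\varepsilon/2}$ on $[y,y+1]$.

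By (11), this interval carries all but a fraction $e^{-c\ell}$ of each of $\Phi(y)$ and $\Phi^*(y)$. Hence $\Phi^*(y)/\Phi(y)=1+O(n^{-c})$. Finally, $|\overline F(e^y)/\Phi(y)-1|\le K(2k/n)^r$, by (5) and Lemma 1(a).

(b) Take $F$ and $\widetilde F$ from the lower bound in Theorem 2, with $\Lambda=\Lambda_{1/2}$, so that $\delta\ge n^{-\nu}$. The Laplace transform of $\chi$ is

$$\frac1p\cdot\frac{\delta}{p+\delta}\prod_{i=1}^N\frac{b_i}{p+b_i}.$$

Thus, on $[0,\infty)$, $\chi$ is the CDF of a sum of independent exponential variables with rates $\delta,b_1,\dots,b_N$. The last $N$ of these have total mean at most $(1+\ln N)/d\le\ell_2^2$. By Markov's inequality, $\chi(s)\ge(1-e^{-\delta})/2\ge\delta/4$ for $s\ge2\ell_2^2+1$.

Define $x_n=e^{y_n}$ by $e^{\tau y_n}=n^{\nu+\varepsilon/2}$. The function $v$ is increasing on $[Y,\infty)$, and $v(y_n)\ge c\delta e^{\tau y_n}\to\infty$. Hence

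$$\widetilde\Phi(y_n)/\Phi(y_n)\ge e^{v(y_n)}\to\infty,$$

while $\Phi(y_n)\ge\exp(-n^{\nu+\varepsilon})$ by (10). No number is within a factor $2$ of both probabilities. Since the total variation distance between the laws of the two samples tends to $0$, the claim follows. ∎

## 5 Conclusions

The logarithmic rates usually associated with the WTC are not intrinsic to the standard Weibull-type models. When the log-density has a convergent expansion with linearly growing exponents, the bias can be removed to all orders, without knowing the exponents or the right threshold. The WTC is then estimable with the same polynomial exponent as a Pareto index. Theorem 2 gives the cost of the unknown expansion and the density of exponents at which polynomial rates are lost. Theorem 3 gives the matching range of extrapolation.

These results are asymptotic. The factors $n^{o(1)}$ are large at ordinary sample sizes, and the tuning constants of $\widehat\theta^{\rm J}$ were chosen for the proofs. We therefore make no claim that it improves on the estimators of [8] in small samples. Finite-sample calibration, limit distributions and log-densities with divergent expansions are not treated here.
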